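# Learning Hierarchical Cluster Structure with Optimal Misclassification Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kapralov, Kumar, Lattanzi and Mousavifar [SODA'23] gave a sublinear time clustering oracle for $(k,\gamma)$-hierarchically clusterable graphs. In such a regular graph the $k$ base clusters are $\varphi$-expanders, conductances drop by a factor $\gamma$ from each level to the one above, and every cluster holds at least a $\beta$ fraction of its parent. Their oracle needs $\gamma\ll\min(\beta^{30},\varphi^{20})$. It misclassifies a fraction of each cluster that exceeds the outer conductance bound of its level by a factor $D=O(\beta^{-4}\varphi^{-2})$.

We show that $\gamma\ll\beta\varphi$ suffices and that the error need not depend on $\beta$. We obtain $D=O(\varphi^{-2})$ with query time $\mathrm{poly}(\frac{\log n}{\eta\varphi})\cdot n^{1/2+O(\gamma/\varphi)}$, where $\eta n$ is the size of the smallest base cluster. With a further factor in the query time that depends only on $\varphi$, we obtain $D=O(1/\varphi)$, which is optimal. We also show that no bound on $D$ in terms of $\varphi$ alone is possible when $\beta=\gamma/2$. The main tool is an oracle for flat clusterable graphs that recovers all $2^k$ unions of clusters, each with error proportional to its own edge boundary.

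## 1 Introduction

A clustering oracle tells which cluster a given vertex belongs to after inspecting a small part of the graph. Oracles of this kind grew out of expansion testing [GR11, CPS15, CKK+18]. They are usually analyzed on graphs made of $k$ induced expanders with sparse boundaries [GKL+21].

Kapralov, Kumar, Lattanzi and Mousavifar [KKLM23] extended this study to hierarchies. Here the expanders are grouped into larger and larger clusters, whose boundaries get geometrically sparser. The error on each cluster should scale with the sparsity of that cluster's boundary. A flat guarantee does not give this, because an error that is negligible for a base cluster can be far larger than the whole boundary of a cluster near the root.

The oracle of [KKLM23] refines clusters one level at a time. It loses a polynomial in the balance parameter $\beta$, and it needs a large polynomial separation between levels. This leaves the following question.

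> How accurately can a planted hierarchy be recovered in sublinear time, and how much separation between its levels is needed?

We determine the accuracy up to a constant factor. When the base clusters have constant expansion, we also determine the separation up to a constant factor.

**Theorem 1** (Informal version of Theorem 2 and Proposition 1). *Fix the expansion $\varphi$ of the base clusters, and suppose that each has at least $n/k^{O(1)}$ vertices. If $\gamma\ll\beta\varphi$, there is a hierarchical clustering oracle with query time $\approx k^{O(1)}n^{1/2+O(\gamma/\varphi)}$ that misclassifies an $O(\phi_{\rm out}(S)/\varphi)$ fraction of every cluster $S$, at every level. In general no algorithm achieves a smaller order of error, and none achieves this error when $\beta=\gamma/2$ and $\gamma$ is small.*

### 1.1 Problem Statement and Main Definitions

The input $G=(V,E)$ is $d$-regular on $n\ge4$ vertices, and may have loops and parallel edges. Reading the $i$-th neighbor of a vertex takes unit time, as does an arithmetic operation. For $S\subseteq V$ let

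$$b(S)=\frac{|E(S,V\setminus S)|}{d},\qquad \phi_{\rm out}(S)=\frac{b(S)}{|S|},\qquad \phi_{\rm in}(S)=\min_{X\subseteq S,\ 0<|X|\le |S|/2}\frac{|E(X,S\setminus X)|}{d|X|},$$

with $\phi_{\rm in}=1$ for singletons.

**Definition 1.** A *$(k,\varphi,\epsilon)$-clustering* is a partition $C_1,\dots,C_k$ of $V$ with $\phi_{\rm in}(C_j)\ge\varphi$ and $\phi_{\rm out}(C_j)\le\epsilon$ for all $j$. For $J\subseteq[k]$ we write $C_J=\bigcup_{j\in J}C_j$.

**Definition 2** ([KKLM23]). Fix a constant $A\ge1$. Let $\varphi_h=\gamma^{H-h}\varphi$ for $h\in[H]$, and let $\varphi_0\le\gamma\varphi_1$. A *$(k,\gamma)$-hierarchy* $\mathcal P$ is a sequence of successively finer partitions $\mathcal P^0=\{V\},\mathcal P^1,\dots,\mathcal P^H$ with $|\mathcal P^H|=k$ such that

$$\phi_{\rm in}(S)\ge\varphi_h\quad\text{and}\quad\phi_{\rm out}(S)\le A\varphi_{h-1}\qquad\text{for all }h\in[H],\ S\in\mathcal P^h.$$

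The members of $\mathcal P^H$ are the *base clusters*. The hierarchy is *$\beta$-balanced* if $|S|\ge\beta|S^*|$ whenever $S^*$ is the parent of $S$.

**Definition 3** ([KKLM23]). A *$D$-approximation* $\widehat{\mathcal P}$ of $\mathcal P$ assigns a nonempty set $\widehat S$ to every cluster $S$, with $\widehat V=V$. Sets at the same level are disjoint, each set lies inside the set assigned to its parent, and

$$|S\triangle\widehat S|\le D\varphi_{h-1}|S|\qquad\text{for all }h\in[H],\ S\in\mathcal P^h.$$

An *oracle* for $\widehat{\mathcal P}$ stores the tree and, given $x\in V$, returns the smallest set containing $x$. Its answers depend only on $G$ and its random seed.

We identify a hierarchical tree with a laminar family $\mathcal T$ that contains $V$. The cost of a non-loop edge is the size of the smallest member of $\mathcal T$ containing both endpoints. Dasgupta's cost $\mathrm{COST}(\mathcal T)$ is the total cost of these edges [Das16], and $\mathrm{OPT}$ is its minimum over all trees.

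Throughout, $c$ is a sufficiently small positive constant. In statements about hierarchies, $c$ and all hidden constants may depend on $A$. The algorithms are given the parameters of the model.

### 1.2 Main Result

**Theorem 2.** *Let $G$ have a $\beta$-balanced $(k,\gamma)$-hierarchy $\mathcal P$ with $\gamma\le c\beta\varphi$, whose base clusters have at least $\eta n$ vertices each. Put $N=n^{\gamma/\varphi}\log n/(\eta\varphi)$.*

1. *There is an oracle that, with probability at least $1-1/n$, gives access to a $D$-approximation $\widehat{\mathcal P}$ with $D=O(1/\varphi^2)$. Its query time is $N^{O(1)}\sqrt n$ and its preprocessing time is $(HN)^{O(1)}(\sqrt n+1/\varphi_1)$. It uses $(HN)^{O(1)}\sqrt n$ space and $(HN)^{O(1)}/\varphi_1$ random words.*
2. *The same holds with $D=O(1/\varphi)$ if these resource bounds are multiplied by $\Gamma=(2/\varphi)^{O(\varphi^{-3})}$.*

*In both cases $|S\triangle\widehat S|\le D\,b(S)$ for every cluster $S$. If in addition $\phi_{\rm in}(V)\ge\varphi_0$, then $\mathrm{COST}(\widehat{\mathcal P})=O(D)\cdot\mathrm{OPT}$.*

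The table compares this with Theorem 2 and Corollary 1 of [KKLM23]. The last two entries for [KKLM23] are taken from their proofs.

| | [KKLM23] | Theorem 2(1) | Theorem 2(2) |
|---|---|---|---|
| hypothesis on $\gamma$ | $\ll\min(\beta^{30},\varphi^{20})$ | $\ll\beta\varphi$ | $\ll\beta\varphi$ |
| error $D$ | $O(\beta^{-4}\varphi^{-2})$ | $O(\varphi^{-2})$ | $O(\varphi^{-1})$ |
| Dasgupta ratio if $\phi_{\rm in}(V)\ge\varphi_0$ | $O(\beta^{-7}\varphi^{-2})$ | $O(\varphi^{-2})$ | $O(\varphi^{-1})$ |
| exponent of $n$ in preprocessing | $\frac12+O(\frac{\gamma}{\beta^3\varphi^2})$ | $\frac12+O(\frac\gamma\varphi)$ | $\frac12+O(\frac\gamma\varphi)$ |
| factor $\mathrm{poly}(1/\varphi_1)$ per query | yes | no | no |

One can always take $\eta=\beta^H$. For constant $\beta,\gamma,\varphi$ and $H=O(\log k)$, which is the regime of [KKLM23], both $1/\eta$ and $1/\varphi_1$ are then $k^{O(1)}$ and $\Gamma$ is a constant. So both of our oracles meet the resource bounds of that paper.

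The next statement shows that the error in part 2 and the linear dependence on $\beta$ in the hypothesis are best possible. It applies to every algorithm that succeeds with probability above $1/2$, whatever its running time.

**Proposition 1.** *Let $A\ge4$, and let $1/\varphi$ and $1/\gamma$ be sufficiently large integers. There are arbitrarily large graphs of each of the following kinds.*

1. *The graph has two $\frac13$-balanced $(2,\gamma)$-hierarchies with no common $D$-approximation for $D<1/(3\varphi)$.*
2. *The graph has two $\frac\gamma2$-balanced $(3,\gamma)$-hierarchies with no common $D$-approximation for $D<1/(3\gamma\varphi)$.*

We derive Theorem 2 from a result that involves no hierarchy.

**Theorem 3.** *Let $G$ have a $(k,\varphi,\epsilon)$-clustering with $\epsilon\le c\varphi^2$ and all $|C_j|\ge\eta n$. Put $N=n^{\epsilon/\varphi^2}\log n/(\eta\varphi)$. There is an algorithm with preprocessing and query time $N^{O(1)}\sqrt n$, using $N^{O(1)}$ random words, that decides membership in sets $\widehat C(J)\subseteq V$, one for each $J\subseteq[k]$. With probability at least $1-1/n$, after renumbering the clusters:*

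1. *$\widehat C([k])=V$, and the map $J\mapsto\widehat C(J)$ preserves inclusion and disjointness;*
2. *$|\widehat C(J)\triangle C_J|=O(b(C_J)/\varphi^2)$ for every $J\subseteq[k]$.*

*If the resource bounds are multiplied by $\Gamma$, the error in item 2 becomes $O(b(C_J)/\varphi)$.*

The first step of its proof also shows that no hierarchy is needed if the only goal is a small Dasgupta cost.

**Theorem 4.** *Assume the hypotheses of Theorem 3 and $\eta n\ge2$. Suppose Dasgupta's cost on $k$-vertex graphs with vertex and edge weights can be $\alpha$-approximated in time $t(k)$. Then there is an oracle with preprocessing time $N^{O(1)}(\sqrt n+t(k))$ and query time $N^{O(1)}\sqrt n$ that, with probability at least $1-1/n$, gives access to a tree of cost $O(\alpha/\varphi^2)\cdot\mathrm{OPT}$.*

Dynamic programming over subsets gives $\alpha=1$ with $t(k)=2^{O(k)}$. Weighted recursive sparsest cut gives $\alpha=O(\sqrt{\log k})$ in polynomial time [CC17, KKL+25].

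We do not know whether $\Gamma$ can be made polynomial in $1/\varphi$, or whether $\gamma\ll\min(\beta,\varphi)$ suffices in Theorem 2.

### 1.3 Related Work

**Relation to work on hierarchical clustering.** The closest work is [KKLM23], from which we take the model and the notion of approximation. To our knowledge it gave the best previous guarantee in this model. For well-clustered graphs, [MS21, LMS23] construct trees of small Dasgupta cost after reading the whole input. The algorithms of [AKLP22] handle general graphs but take at least linear time in $n$. The work [KKL+25] estimates the value of $\mathrm{OPT}$ on clusterable graphs in sublinear time, given random vertices with their true labels. Theorem 4 uses no labels and provides a tree.

**Relation to work on flat clustering oracles.** For constant $\varphi$ and $\epsilon\ll1/\log k$, the oracle of [GKL+21] has error $O(\epsilon\log k)$ per cluster, with preprocessing exponential in $k$. Later work obtained polynomial preprocessing under a stronger gap [SP23], smaller memory [SZPH26], query time that decreases with $k$ [KKW26], and tolerance to arbitrary noise [KK26]. The last two have a much better dependence on $k$ than we do. All of these bound the error in terms of $\epsilon$, so their bounds do not improve for unions whose boundary is much sparser than $\epsilon$. Distinguishing one cluster from two already requires $n^{1/2+\Omega(\epsilon)}$ queries [CKK+18].

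**Techniques from earlier work.** We use Sinop's subspace rounding [Sin16] as a black box. Lemmas 1–3 are variants of results in [GKL+21], reproved here for clusters of unequal sizes. Section 4.2 combines Blackwell's approachability argument [Bla56] with a spectral-norm analysis of Lloyd steps, in the spirit of [KK10]. Section 4.4 relies on the fact that majority voting shrinks minorities on expanders, as in [CER14]. Section 4.5 is a local analog of cut improvement [AL08], using standard smoothing [Nes05].

The idea that the spectral gap of a hierarchical cluster is linear in its conductance, and its proof by induction on levels, are due to [KKLM23]. Our sharper version also compares an eigenvector with a step function, as in [KLL+13].

## 2 Technical Overview

The algorithm of [KKLM23] carves each cluster into its children inside a subspace of dimension up to $1/\beta$. Both this dimension and the radius of the carved balls enter the error. We instead label vertices only by base clusters, and make the labels accurate for all unions at once. The tree is learned afterwards.

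**Labels that are accurate in every direction.** Along any direction of the spectral embedding, the variance inside the planted clusters is bounded by the Dirichlet energy of that direction. Very sparse cuts correspond to directions of very small energy. Assigning each vertex to its nearest center ignores this. We therefore ask for a fractional assignment that satisfies the same *matrix* inequality as the planted one. This condition is convex and feasible, and a mixture of nearest-center rules in different metrics satisfies it. The result is error $O(b(C_J)/\varphi^2)+\tau n$ for all $J$, at a cost polynomial in $1/\tau$.

**Removing the additive term.** We allow a vertex to take label $j$ only if a long random walk from it sees that label with noticeable probability. Walks rarely cross a very sparse cut, so the error becomes $N^{O(1)}b(C_J)$.

**Reducing the multiplicative loss.** A majority vote over three short walks halves the error until it reaches $O(b(C_J)/\varphi^2)$. Only $O(\log N)$ rounds are needed, so the recursion has $N^{O(1)}$ leaves. We then run a diffusion in which each edge carries at most $\varphi$ units. This lowers the energy of a cut from $b$ to $\varphi b$ but keeps the Poincaré inequality inside clusters, which gains the last factor of $\varphi$. Both operations are monotone and treat a set and its complement symmetrically, so nested families stay nested.

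**Learning the tree.** We show that a level $h$ cluster has spectral gap $\Omega(\varphi\varphi_h)$, with no loss in $\beta$. Walks of length $O(1/(\varphi\varphi_h))$ then reveal which clusters of level $h+1$ are siblings. Only $N^{O(1)}$ such walks per level are needed, all during preprocessing.

## 3 Preliminaries

Let $L=I-A_G/d$, where $A_G$ is the adjacency matrix, and let $\lambda_1\le\dots\le\lambda_n$ be its eigenvalues. The lazy walk matrix is $M=I-L/2$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $v^{\otimes2}=vv^\top$. For $S\subseteq V$ let

$$\mathcal E_S(g)=\frac1d\sum_{\{x,y\}\in E,\ x,y\in S}(g(x)-g(y))^2,\qquad \mathcal E(g)=\mathcal E_V(g)=g^\top Lg.$$

Thus $\mathcal E(\mathbb 1_S)=b(S)$. Let $\chi_2(S)$ be the minimum of $\mathcal E_S(g)$ over unit vectors $g$ on $S$ with mean zero. Cheeger's inequality states that $\chi_2(S)\ge\phi_{\rm in}(S)^2/2$.

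Summing over level sets shows that any function $u$ on $S$ with median $m$ satisfies

$$\phi_{\rm in}(S)\sum_{x\in S}|u(x)-m|\le\frac1d\sum_{\{x,y\}\in E,\ x,y\in S}|u(x)-u(y)|.\tag{1}$$

Since $0\preceq I-M^t\preceq I$ and $I-M^t\preceq tL/2$, we also have

$$\|M^t\mathbb 1_S-\mathbb 1_S\|^2\le\mathbb 1_S^\top(I-M^t)\mathbb 1_S=\sum_{x\notin S}(M^t\mathbb 1_S)(x)\le t\,b(S)/2.\tag{2}$$

**Lemma 1.** *Suppose $V$ is partitioned into $\kappa$ sets with $\chi_2\ge\lambda'$ and $\phi_{\rm out}\le\epsilon'<\lambda'/2$. Let $P'$ replace a function by its mean on each set, and let $\Pi'$ project onto the bottom $\kappa$ eigenvectors of $L$. Then $\|g-P'g\|^2\le\mathcal E(g)/\lambda'$ for all $g$, and*

$$\lambda_\kappa\le2\epsilon',\qquad\lambda_{\kappa+1}\ge\lambda',\qquad\|\Pi'-P'\|^2\le2\epsilon'/\lambda'.$$

*Proof.* The first claim is the definition of $\chi_2$, summed over the sets. If $g=P'g$, then $\mathcal E(g)\le2\epsilon'\|g\|^2$. The eigenvalue bounds now follow from the min-max principle. Finally, projections of equal rank satisfy $\|\Pi'-P'\|=\|(I-P')\Pi'\|$, and the square of this is at most $\lambda_\kappa/\lambda'$. ∎

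From now on we assume the hypotheses of Theorem 3 and set $\lambda=\varphi^2/2$. We let $P$ and $\Pi$ be the projections of Lemma 1 for $C_1,\dots,C_k$, and let $i(x)$ be the index of the cluster of $x$. Note that $k\le1/\eta\le N$.

**Sampling and consistency.** Suppose $|\Psi(x)|\le Q/n$ for all $x$, where $\Psi(x)$ may depend on a random walk from $x$. By Hoeffding's inequality, $O(Q^2\zeta^{-2}\log(1/\delta))$ random vertices estimate $\sum_x\mathbb E\Psi(x)$ within $\zeta$, except with probability $\delta$. We estimate vectors and matrices entrywise. We amplify each step so that all failure probabilities add up to at most $1/n$, and condition on success.

Each stage uses fresh randomness. The choices needed at query time are drawn once and reused for every vertex and every $J$; a lazy walk, for instance, is specified by a string over $\mathbb Z_{2d}$. Each stage therefore computes a fixed function. We call a function *available at cost $Q$* if it can be set up, and then evaluated at any argument, in time $Q\sqrt n$, using $Q$ random words in total.

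The next two lemmas are proved in Appendix B.

**Lemma 2.** *There is an explicit $K=N^{O(1)}$ such that $\Pi(x,x)\le K/n$ and $M^t(x,y)\le K/n$ for all $x,y$ and all $t\ge2\ln n/\lambda$.*

**Lemma 3.** *For $\xi\in(0,1)$, a map $x\mapsto F_x\in\mathbb R^k$ with the following property is available at cost $(N/\xi)^{O(1)}$. Let $F$ be the matrix with rows $F_x$. There is $U\in\mathbb R^{n\times k}$ with $U^\top U=I$ and $UU^\top=\Pi$ such that every row of $F-U$ has norm at most $\xi/\sqrt n$. In particular $\|F-U\|\le\xi$ and $\|F_x\|^2\le4K/n$.*

We use the Davis–Kahan theorem [DK70] in the following form. Suppose the top $\kappa$ eigenvalues of a symmetric matrix are separated from the rest by a gap $\sigma$. Then a symmetric perturbation of norm $\zeta\le\sigma/4$ moves their spectral projection by $O(\zeta/\sigma)$. Orthonormal bases of the two eigenspaces agree within the same bound after an orthogonal change of basis.

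The *normalized indicator matrix* of disjoint nonempty sets $Y_1,\dots,Y_k$ has columns $\mathbb 1_{Y_j}/\sqrt{|Y_j|}$.

**Theorem 5** ([Sin16], Theorems 3.2 and 2.8 of the arXiv version). *Let $Y\in\mathbb R^{s\times k}$ have orthonormal columns. Suppose some partition of $[s]$ into $k$ sets has a normalized indicator matrix $Z$ with $\|(I-ZZ^\top)Y\|^2\le\delta$, where $\delta$ is sufficiently small. Given $Y$, a polynomial time algorithm finds $k$ disjoint sets whose normalized indicator matrix $\widehat Z$, with columns suitably ordered, satisfies $\|\widehat Z-Z\|^2=O(\sqrt\delta)$.*

## 4 Recovering All Unions of Clusters

In this section we prove Theorem 3.

### 4.1 Algorithm

A *soft labeling* $p$ gives each vertex $x$ a distribution $p_x$ on $[k]$. A *labeling* $\ell:V\to[k]$ is the special case of point masses. We write

$$\mathrm{err}_J(p)=\sum_x|p_x(J)-\mathbb 1_{C_J}(x)|.$$

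The oracle has four stages, and each one queries the stage before it.

1. Compute a soft labeling $p$ from the spectral embedding (Lemma 4).
2. Discard the labels that long walks rarely see, and round to a labeling $\ell$ (Lemma 5).
3. Given $J$, apply recursive majority votes to the set $\ell^{-1}(J)$ (Lemma 6).
4. For the optimal error, apply clipped diffusion to the result (Lemma 7).

### 4.2 Labels That Are Accurate in Every Direction

**Lemma 4.** *For $0<\tau\le10^{-7}$, labelings $\ell_1,\dots,\ell_R$ with $R=(N/\tau)^{O(1)}$ are available at cost $(N/\tau)^{O(1)}$ whose average $p$ satisfies the following, after renumbering the clusters.*

1. *For all $J$, $\mathrm{err}_J(p)\le80\,b(C_J)/\lambda+800\tau|C_J|$. In particular $\mathrm{err}_{\{j\}}(p)\le10^{-4}|C_j|$.*
2. *For every $g\in\mathbb R^V$ there is $z\in\mathbb R^k$ with $\sum_{x,j}p_x(j)(g(x)-z_j)^2=O(\mathcal E(g)/\lambda+\tau\|g\|^2)$.*

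*Proof.* Apply Lemma 3 with $\xi=c\tau\lambda$, and let $\mu_j$ be the mean of $F_x$ over $C_j$. For centers $\nu_1,\dots,\nu_k\in\mathbb R^k$ and $\rho\in[\tau,10^{-7}]$, define

$$\Delta(\nu)=\sum_j|C_j|(\nu_j-\mu_j)^{\otimes2},\qquad \Sigma(p,\nu)=\sum_{x,j}p_x(j)(F_x-\nu_j)^{\otimes2},\qquad B_\rho=\frac{F^\top LF}{\lambda}+\rho I.$$

Call $\nu$ *$\rho$-good* if $\Delta(\nu)\preceq B_\rho$. For such centers, Lemma 1 shows that the planted labeling $i$ satisfies

$$\Sigma(i,\nu)=F^\top(I-P)F+\Delta(\nu)\preceq2B_\rho.\tag{3}$$

Also, $\mathcal E(Fv)\le2\mathcal E(Uv)+4\xi^2\|v\|^2$ for all $v\in\mathbb R^k$. Hence

$$v^\top B_\rho v\le2\mathcal E(Uv)/\lambda+5\rho\|v\|^2,\qquad\text{and so}\qquad\|B_\rho\|\le4\epsilon/\lambda+5\rho.\tag{4}$$

We first find $10^{-7}$-good centers, and then halve $\rho$ repeatedly.

**Step 1: initial centers.** Sample $s=N^{O(1)}$ vertices $y_1,\dots,y_s$. Let $X$ have rows $\sqrt{n/s}\,F_{y_a}$, and let $Z$ be the normalized indicator matrix of the sets $Y_j=\{a:y_a\in C_j\}$. By the sampling bound:

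- $\|X^\top X-I\|=O(c)$ and $n|Y_j|/s=(1\pm c)|C_j|$ for all $j$;
- $Z^\top X$ is within $c$ of the matrix with rows $\sqrt{|C_j|}\,\mu_j$;
- $\frac ns\sum_a(F_{y_a}-\mu_{i(y_a)})^{\otimes2}$ is within $c$ of $F^\top(I-P)F$.

The sum in the last item dominates $X^\top(I-ZZ^\top)X$, and $\|F^\top(I-P)F\|\le(\|\Pi-P\|+\xi)^2=O(c)$. So Theorem 5 applies to $X(X^\top X)^{-1/2}$. It returns sets $\widehat Y_j$ with $\|\widehat Z-Z\|=O(c^{1/4})$, and this fixes the numbering of the clusters. Comparing columns gives $|\widehat Y_j|=(1\pm O(c^{1/4}))|Y_j|$.

Let $\nu_j$ be the mean of $F_{y_a}$ over $a\in\widehat Y_j$. The rows of $\widehat Z^\top X$ are $\sqrt{n|\widehat Y_j|/s}\,\nu_j$. Therefore the matrix with rows $\sqrt{|C_j|}(\nu_j-\mu_j)$ has norm $O(c^{1/4})$, and $\Delta(\nu)\preceq10^{-7}I$.

**Step 2: from $\rho$-good centers to $p$ with $\Sigma(p,\nu)\preceq3B_\rho$.** For $r=1,\dots,R$, let $W_r$ be the positive semidefinite part of $X_1+\dots+X_{r-1}$, and define

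$$\ell_r(x)=\arg\min_j\,(F_x-\nu_j)^\top W_r(F_x-\nu_j),$$

breaking ties by index. Then compute a symmetric matrix $X_r$ with

$$X_r\preceq\Sigma(\ell_r,\nu)-2B_\rho\preceq X_r+\tfrac\rho2I.$$

To do so, estimate the middle matrix within $\rho/4$ by sampling vertices and edges, and subtract $\rho I/4$. This is possible because $\|F_x\|^2$ and, by goodness, $\|\nu_j\|^2$ are at most $N^{O(1)}/n$. The same bounds give $\|X_r\|_F\le N^{O(1)}$.

The labeling $\ell_r$ minimizes $\langle W_r,\Sigma(\ell,\nu)\rangle$ over all labelings $\ell$. So (3) gives $\langle W_r,X_r\rangle\le0$. The Frobenius norm of the positive part of a matrix is its distance to the negative semidefinite cone. Hence

$$\|W_{r+1}\|_F^2\le\|W_r+X_r\|_F^2\le\|W_r\|_F^2+\|X_r\|_F^2.$$

It follows that $\frac1R\sum_rX_r\preceq N^{O(1)}R^{-1/2}I\preceq\frac\rho2I$ for a suitable $R=(N/\rho)^{O(1)}$. The average $p$ of the $\ell_r$ then satisfies $\Sigma(p,\nu)\preceq2B_\rho+\rho I\preceq3B_\rho$.

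**Step 3: accuracy of $p$.** Let $\bar F$ have rows $\nu_{i(x)}$, so that $(F-\bar F)^\top(F-\bar F)=\Sigma(i,\nu)$. By (3) and (4), $\|\bar F-U\|\le1/2$. So $\bar F$ maps $\mathbb R^k$ onto the functions that are constant on clusters.

Given $J$, choose $v$ with $\bar Fv=\mathbb 1_{C_J}$. Then $\|v\|^2\le4|C_J|$ and $\langle v,\nu_j\rangle=\mathbb 1_J(j)$. With $q=v^\top B_\rho v$,

$$\mathrm{err}_J(p)=\sum_{x,j}p_x(j)\langle v,\nu_j-\nu_{i(x)}\rangle^2\le2v^\top\Sigma(p,\nu)v+2v^\top\Sigma(i,\nu)v\le10q.$$

To bound $q$, write $Uv=\Pi\mathbb 1_{C_J}+\Pi(Uv-\bar Fv)$. We have $\|Uv-\bar Fv\|^2\le4q+2\xi^2\|v\|^2\le6q$. Since $\lambda_k\le2\epsilon$, this gives $\mathcal E(Uv)\le2b(C_J)+24\epsilon q$. By (4),

$$q\le4b(C_J)/\lambda+48(\epsilon/\lambda)q+20\rho|C_J|.$$

As $48\epsilon/\lambda\le1/2$, we conclude that

$$\mathrm{err}_J(p)\le80\,b(C_J)/\lambda+400\rho|C_J|.\tag{5}$$

Next, given $g$, take $v=U^\top g$ and $z_j=\langle v,\nu_j\rangle$. Then $Uv=\Pi g$, and $\|g-\Pi g\|^2\le\mathcal E(g)/\lambda$. By (4),

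$$\sum_{x,j}p_x(j)(g(x)-z_j)^2\le2\|g-Fv\|^2+6v^\top B_\rho v=O(\mathcal E(g)/\lambda+\rho\|g\|^2).\tag{6}$$

**Step 4: better centers.** By (5), $\mathrm{err}_{\{j\}}(p)\le\delta|C_j|$ with $\delta=10^{-4}$. So $m_j=\sum_xp_x(j)$ is within a factor 2 of $|C_j|$. Let $\nu'_j=\frac1{m_j}\sum_xp_x(j)F_x$. For every $v$,

$$m_j\langle v,\nu_j'-\mu_j\rangle=\sum_x\big(p_x(j)-\mathbb 1_{C_j}(x)\big)\langle v,F_x-\mu_j\rangle.$$

By Cauchy–Schwarz,

$$|C_j|\langle v,\nu'_j-\mu_j\rangle^2\le4\delta\sum_x\big(p_x(j)+\mathbb 1_{C_j}(x)\big)\langle v,F_x-\mu_j\rangle^2.$$

Now $\Sigma(p,\mu)\preceq2\Sigma(p,\nu)+4\Delta(\nu)\preceq10B_\rho$ and $\Sigma(i,\mu)\preceq B_\rho$. Summing over $j$ gives $\Delta(\nu')\preceq44\delta B_\rho\preceq B_\rho/8$.

By sampling, compute $\nu''$ with $\|\nu''_j-\nu'_j\|^2\le\rho/(8n)$ for all $j$. Then $\Delta(\nu'')\preceq B_\rho/4+\rho I/4\preceq B_{\rho/2}$, so $\nu''$ is $\rho/2$-good.

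We repeat Steps 2 and 4 until $\tau\le\rho<2\tau$, and run Step 2 once more. The lemma follows from (5) and (6). ∎

### 4.3 Removing the Additive Error

**Lemma 5.** *A labeling $\ell$ is available at cost $N^{O(1)}$ that is wrong on at most $10^{-3}|C_j|$ vertices of each $C_j$ and has $\mathrm{err}_J(\ell)\le N^{O(1)}b(C_J)$ for every $J$.*

*Proof.* Let $t=\lceil2\ln n/\lambda\rceil$, $\theta=10^{-4}\eta$ and $\tau=\theta/(1000K)$. Take $p$ from Lemma 4, and put $q_x=\sum_yM^t(x,y)p_y$. Using $N^{O(1)}$ walks from $x$, estimate every $q_x(j)$ within $\theta$.

Call $j$ *admissible* for $x$ if its estimate is at least $3\theta$. Admissible labels have $q_x(j)\ge2\theta$. Every label with $q_x(j)\ge4\theta$ is admissible, and such a label exists because $4\theta\le1/k$. Let $\ell(x)$ be an admissible label with the largest $p_x(j)$.

**Error inside a cluster.** Let $Z=\{x:p_x(j)>1/2,\ q_x(j)<4\theta\}$. The matrix $M^t$ has nonnegative entries and satisfies $M^t\succeq\frac1n\mathbb 1\mathbb 1^\top$. Hence

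$$|Z|^2/n\le\mathbb 1_Z^\top M^t\mathbb 1_Z\le2\sum_{x\in Z}q_x(j)\le8\theta|Z|,$$

and so $|Z|\le8\cdot10^{-4}|C_j|$. At most $2\cdot10^{-4}|C_j|$ vertices of $C_j$ have $p_x(j)\le1/2$. All other vertices of $C_j\setminus Z$ receive label $j$.

**Error across a cut.** Let $b=b(C_J)$. If $b\ge\lambda\tau n$, then $\mathrm{err}_J(\ell)\le n\le b/(\lambda\tau)$. Otherwise $\mathrm{err}_J(p)\le880\tau n\le\theta n/K$, and Lemma 2 gives

$$|q_x(J)-(M^t\mathbb 1_{C_J})(x)|\le\theta\qquad\text{for all }x.$$

If $x\notin C_J$ and $\ell(x)\in J$, then $q_x(J)\ge2\theta$, so $(M^t\mathbb 1_{C_J})(x)\ge\theta$. By (2) there are at most $tb/(2\theta)$ such vertices. The same argument for $[k]\setminus J$ bounds the errors in the other direction. ∎

### 4.4 Recursive Majority

**Lemma 6.** *Sets $\widehat C(J)$ that satisfy items 1 and 2 of Theorem 3 are available at cost $N^{O(1)}$. Moreover, $\widehat C(J)\triangle C_J$ contains at most $0.004|C_j|$ vertices of each $C_j$.*

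*Proof.* Let $t=\lceil10/\lambda\rceil$ and $S=C_J$. A *vote of depth $0$* at $x$ is the bit $\mathbb 1_J(\ell(x))$. A *vote of depth $r+1$* is the majority of three independent votes of depth $r$, taken at the endpoints of three independent $t$-step walks from $x$.

Let $g_r(x)$ be the probability that a vote of depth $r$ at $x$ equals 1, and let $e_r=|g_r-\mathbb 1_S|$. Then $g_{r+1}=\Phi(M^tg_r)$ with $\Phi(s)=3s^2-2s^3$. Since $\Phi(s)\le3s^2$ and $1-\Phi(s)=\Phi(1-s)$, we have pointwise

$$e_{r+1}\le3(M^tg_r-\mathbb 1_S)^2.\tag{7}$$

**The error inside each cluster stays small.** We claim that $\sum_{x\in C}e_r(x)\le\delta|C|$ for every cluster $C$ and every $r$, where $\delta=10^{-3}$. For $r=0$ this is Lemma 5.

Let $M_C$ be the lazy walk on $C$ in which outgoing edges are replaced by loops. Let $\mathrm{esc}(x)$ be the probability that a walk from $x\in C$ leaves $C$ within $t$ steps. The uniform measure is stationary, so $\sum_{x\in C}\mathrm{esc}(x)\le t\epsilon|C|/2$. Coupling the two walks until the first exit gives $|M^tg_r-\mathbb 1_S|\le M_C^te_r+\mathrm{esc}$ on $C$. Since $\chi_2(C)\ge\lambda$ and $0\le e_r\le1$, the induction hypothesis and (7) give

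$$\sum_{x\in C}e_{r+1}(x)\le6\big(\delta^2+\exp(-10)\,\delta+t\epsilon/2\big)|C|\le\delta|C|.$$

**The total error contracts.** Let $v=g_r-\mathbb 1_S$. Then $\|v\|^2\le\|e_r\|_1$, and the claim gives $\|Pv\|^2\le\delta\|e_r\|_1$. Hence

$$\|M^tv\|\le\|\Pi v\|+\exp(-5)\|v\|\le\big(\sqrt\delta+\|\Pi-P\|+\exp(-5)\big)\|e_r\|_1^{1/2}\le\tfrac14\|e_r\|_1^{1/2}.$$

By (7) and (2),

$$\|e_{r+1}\|_1\le6\|M^tv\|^2+6\|M^t\mathbb 1_S-\mathbb 1_S\|^2\le\tfrac12\|e_r\|_1+3t\,b(S).$$

Lemma 5 gives $\|e_0\|_1\le N^{O(1)}b(S)$. So some $R=O(\log N)$, independent of $J$, has $\|e_R\|_1=O(b(S)/\varphi^2)$.

**The oracle.** Put $x$ in $\widehat C(J)$ if a strict majority of $O(k+\log n)$ independent votes of depth $R$ equal 1. Each vote evaluates $\ell$ at $3^R=N^{O(1)}$ vertices. By Hoeffding's inequality and a union bound over the $n2^k$ pairs $(x,J)$, the answer is correct whenever $e_R(x)\le1/4$. Markov's inequality now gives both error bounds.

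The same walks are used for all $J$. So each vote is monotone in $J$, equals 1 for $J=[k]$, and cannot equal 1 for two disjoint sets. A strict majority of votes inherits these three properties, which proves item 1. ∎

### 4.5 Clipped Diffusion

**Lemma 7.** *Sets $\widehat C'(J)$ that satisfy item 1 of Theorem 3 and have $|\widehat C'(J)\triangle C_J|=O(b(C_J)/\varphi)$ for all $J$ are available at cost $\Gamma N^{O(1)}$.*

*Proof.* Define

$$f(s)=\max_{|w|\le\varphi}\big(ws-w^2/2\big),\qquad\mathcal H(g)=\frac1d\sum_{\{x,y\}\in E}f(g(x)-g(y)).$$

The derivative $f'(s)$ equals $s$ clipped to $[-\varphi,\varphi]$. So $\mathcal H$ is convex with a 2-Lipschitz gradient.

Let $S=C_J$ and $R=\lceil\varphi^{-3}\rceil$. Start from $g_0=\mathbb 1_{\widehat C(J)}$ and set $g_{r+1}=g_r-\frac12\nabla\mathcal H(g_r)$. Equivalently, with $y$ a random neighbor of $x$,

$$g_{r+1}(x)=\mathbb E_y\,\Psi(g_r(x),g_r(y)),\qquad\Psi(s,s')=s+\tfrac12f'(s'-s).$$

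The function $\Psi$ is nondecreasing in both arguments and takes a value between them. It is 1-Lipschitz in the maximum norm, and $\Psi(1-s,1-s')=1-\Psi(s,s')$. In particular $0\le g_r\le1$.

**The energy becomes small.** Smoothness and convexity give, for every $u$,

$$\mathcal H(g_{r+1})\le\mathcal H(g_r)-\tfrac14\|\nabla\mathcal H(g_r)\|^2\le\mathcal H(u)+\|g_r-u\|^2-\|g_{r+1}-u\|^2.$$

Sum this over $r$ with $u=\mathbb 1_S$, and use that $\mathcal H(g_r)$ is nonincreasing. Since $f(\pm1)\le\varphi$, Lemma 6 yields

$$\mathcal H(g_R)\le\varphi\,b(S)+\|g_0-\mathbb 1_S\|^2/R=O(\varphi\,b(S)).\tag{8}$$

**The medians stay correct.** One step changes the sum of $g_r$ over a cluster $C$ by at most $\varphi b(C)/2$, because the contributions of internal edges cancel. As $\mathbb 1_S$ is constantly 0 or constantly 1 on $C$,

$$\sum_{x\in C}|g_R(x)-\mathbb 1_S(x)|\le(0.004+R\varphi\epsilon/2)|C|\le|C|/100.$$

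So a median $m_C$ of $g_R$ on $C$ is within $1/50$ of the value of $\mathbb 1_S$ there.

**Small energy implies concentration.** Let $u$ be the positive or the negative part of $g_R-m_C$ on $C$, so that $u^2$ has median 0. Let $\mathcal H_C$ be the part of $\mathcal H$ on edges inside $C$, and put $w_{xy}=\varphi(u(x)+u(y))/2\le\varphi$. Applying (1) to $u^2$ and then the definition of $f$, with sums over non-loop edges inside $C$, we get

$$\frac{\varphi^2}2\|u\|^2\le\frac1d\sum w_{xy}|u(x)-u(y)|\le\mathcal H_C(u)+\frac1d\sum\frac{w_{xy}^2}2\le\mathcal H_C(g_R)+\frac{\varphi^2}4\|u\|^2.$$

Hence $\sum_C\sum_{x\in C}(g_R(x)-m_C)^2\le8\mathcal H(g_R)/\varphi^2$. By (8), only $O(b(S)/\varphi)$ vertices have $|g_R(x)-\mathbb 1_S(x)|>1/4$.

**The oracle.** Set $\hat g_0=g_0$. To compute $\hat g_{r+1}(x)$, sample $m$ neighbors $y_1,\dots,y_m$ of $x$, recurse on them and on $x$, and return $\frac1m\sum_a\Psi(\hat g_r(x),\hat g_r(y_a))$.

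Consider the same average with the true values $g_r$ in place of $\hat g_r$. It differs from $g_{r+1}(x)$ by more than $1/(8R)$ with probability at most $2\exp(-m/(32R^2))$. The recursion has at most $(m+1)^R$ internal nodes. So for a suitable $m=O(R^4)$, with probability at least $3/4$ no such deviation occurs. In that case the Lipschitz property gives $|\hat g_R(x)-g_R(x)|\le1/8$.

Put $x$ in $\widehat C'(J)$ if $\hat g_R(x)>1/2$ in a strict majority of $O(k+\log n)$ independent runs. By a union bound over all $(x,J)$, the answer is correct whenever $|g_R(x)-\mathbb 1_S(x)|\le1/4$. Each run makes $(m+1)^R\le\Gamma$ calls to Lemma 6.

With the samples fixed, $\hat g_R$ is monotone in $g_0$ and preserves constants. Replacing $g_0$ by $1-g_0$ replaces $\hat g_R$ by $1-\hat g_R$. So item 1 carries over from Lemma 6. ∎

Lemmas 6 and 7 prove Theorem 3.

## 5 Recovering Hierarchically-Clusterable Graphs

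Let $\mathcal P$ be as in Theorem 2. Its base clusters form a $(k,\varphi,\epsilon)$-clustering with $\epsilon=A\gamma\varphi$. So Theorem 3 applies, and the two definitions of $N$ are polynomially related. It remains to find out which unions of base clusters belong to $\mathcal P$.

### 5.1 Linearity of the Spectral Gap

Lemma 3 of [KKLM23] implies $\chi_2(S)\ge\beta^3\varphi^2\varphi_h/300$ for $S\in\mathcal P^h$. We remove the factor $\beta^3\varphi$, under a weaker hypothesis.

**Lemma 8.** *Let $c_1=10^{-6}/A$. If $\gamma\le c\beta$, then $\chi_2(S)\ge c_1\varphi\varphi_h$ for every $h\in[H]$ and $S\in\mathcal P^h$.*

*Proof.* We use downward induction on $h$. The case $h=H$ is Cheeger's inequality. Let $h<H$ and $S^*\in\mathcal P^h$. Suppose that some unit vector $g$ on $S^*$ with mean zero has $\mathcal E:=\mathcal E_{S^*}(g)<c_1\varphi\varphi_h$.

Write $\bar g_S$ for the mean of $g$ on $S$, and let $z$ equal $\bar g_S$ on each child $S$ of $S^*$. By induction, $\|g-z\|^2\le\mathcal E/(c_1\varphi\varphi_{h+1})\le\gamma$.

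**Means of base clusters are close to means of children.** Let $S=S_0\supseteq S_1\supseteq\cdots$ be a path from a child $S$ down to a base cluster. By induction,

$$\beta^{i+1}|S|\,(\bar g_{S_{i+1}}-\bar g_{S_i})^2\le\sum_{x\in S_i}(g(x)-\bar g_{S_i})^2\le\frac{\gamma^{i+1}\mathcal E_S(g)}{c_1\varphi\varphi_h}.$$

Summing a geometric series shows that every base cluster $C\subseteq S$ has $|\bar g_C-\bar g_S|\le r_S$, where

$$r_S^2=\frac{4\gamma}\beta\cdot\frac{\mathcal E_S(g)}{c_1\varphi\varphi_h|S|}.$$

Let $r$ equal $r_S$ on each child $S$, so that $\|r\|^2\le4\gamma/\beta$. Put $\theta=1/(1000A)$ and $a=|z|+r/\theta$. The function $a$ is constant on children, and $\|a\|\le2$ for small $c$.

For $x$ in a base cluster $C$, let $e(x)=|g(x)-\bar g_C|$. Then

$$\|e\|^2\le2\mathcal E/\varphi^2,\qquad|g-z|\le\theta a+e,\qquad|g|\le a+e.$$

**A test function.** Write $[s]=s|s|$, and note that

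$$\tfrac12(s-s')^2\le\big|[s]-[s']\big|\le|s-s'|(|s|+|s'|).$$

Define $w(x)$ by letting $[w(x)]$ be the point nearest to $[z(x)]$ in the interval $[g(x)]\pm6\theta a(x)^2$. If $e(x)\le\theta a(x)$, then $|[g(x)]-[z(x)]|\le6\theta a(x)^2$, and so $w(x)=z(x)$.

The value $w(x)$ always lies between $z(x)$ and $g(x)$. Thus $\|w-g\|\le\sqrt\gamma\le1/2$, and $\|w-m\|\ge1/2$ for every constant $m$. Applying (1) to $[w]$ gives

$$\frac{\varphi_h}8\le\frac1d\sum_{\{x,y\}\in E,\ x,y\in S^*}\big|[w(x)]-[w(y)]\big|.\tag{9}$$

**Bounding the right side of (9).** Inside one child, $[w]$ is a fixed 1-Lipschitz function of $[g]$. An edge inside a child contributes zero unless $e(x)+e(y)>\theta a(x)$. It therefore contributes at most

$$(3/\theta)\,|g(x)-g(y)|\,(e(x)+e(y)).$$

An edge between two children contributes at most

$$|g(x)-g(y)|\big(a(x)+a(y)+e(x)+e(y)\big)+6\theta\big(a(x)^2+a(y)^2\big).$$

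The children have outer conductance at most $A\varphi_h$. So the sum of $(a(x)^2+a(y)^2)/d$ over edges between children is at most $4A\varphi_h$. By Cauchy–Schwarz, the right side of (9) is at most

$$\frac{6\mathcal E}{\theta\varphi}+\sqrt{8A\varphi_h\mathcal E}+24\theta A\varphi_h\le(0.006+0.003+0.024)\,\varphi_h.$$

This contradicts (9). ∎

### 5.2 Learning the Tree

**Lemma 9.** *Given the oracle of Lemma 6, all partitions $\mathcal P^h$, as partitions of $[k]$, can be found in time $(HN)^{O(1)}(\sqrt n+1/\varphi_1)$. This takes $(HN)^{O(1)}\sqrt n$ space and $(HN)^{O(1)}/\varphi_1$ random words.*

*Proof.* Take $F$ and $U$ from Lemma 3 with $\xi=c\eta$. We proceed upwards. Suppose that $\mathcal P^{h+1}$ is known, where $1\le h<H$. Let $\kappa=|\mathcal P^h|$, and let $P_h,\Pi_h$ be the projections of Lemma 1 for $\mathcal P^h$. By Lemmas 1 and 8,

$$\lambda_\kappa\le2A\gamma\varphi_h,\qquad\lambda_{\kappa+1}\ge c_1\varphi\varphi_h,\qquad\|\Pi_h-P_h\|^2=O(\gamma/\varphi).$$

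Let $t_h=\lceil4/(c_1\varphi\varphi_h)\rceil$. The matrix $U^\top M^{t_h}U$ has $\kappa$ eigenvalues above $3/4$, with spectral projection $U^\top\Pi_hU$. Its other eigenvalues are below $1/4$.

We have $F^\top M^{t_h}F=\sum_x\mathbb E[F_xF_y^\top]$, where $y$ is the endpoint of a $t_h$-step walk from $x$. Compute a symmetric estimate of this matrix within $\xi$. Let $Q$ project onto its eigenvectors with eigenvalue above $1/2$. By Davis–Kahan, $\|Q-U^\top\Pi_hU\|=O(\xi)$.

For $S=C_J\in\mathcal P^{h+1}$, let $\widehat S=\widehat C(J)$. Since $\varphi_h\le\gamma\varphi$, Lemma 6 gives $\|\mathbb 1_{\widehat S}-\mathbb 1_S\|^2=O(\gamma/\varphi)|S|$. Estimate $F^\top\mathbb 1_{\widehat S}$ within $\xi\sqrt{\eta n}$, and multiply by $Q$ to obtain a vector $v_S$. The bounds above combine to give

$$\|Uv_S-P_h\mathbb 1_S\|=O\big(\xi+\sqrt{\gamma/\varphi}\big)\sqrt{|S|}.$$

If $S^*$ is the parent of $S$, then $P_h\mathbb 1_S=\frac{|S|}{|S^*|}\mathbb 1_{S^*}$, which has norm at least $\sqrt{\max(\beta,\eta)|S|}$. Since $\gamma\le c\beta\varphi$, the angle between $Uv_S$ and $\mathbb 1_{S^*}$ is $O(\sqrt c)$. Indicators of different parents are orthogonal. So $S$ and $S'$ are siblings exactly when the angle between $v_S$ and $v_{S'}$ is below $\pi/4$. This determines $\mathcal P^h$.

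In total we use $(HN)^{O(1)}$ oracle calls and $(HN)^{O(1)}$ walks of length at most $t_1$. Only the endpoints of the walks are stored. ∎

### 5.3 Bounding Dasgupta Cost

For a tree $\mathcal T$ and a set $S\in\mathcal T\setminus\{V\}$ with parent $S^*$, let $\mathrm{len}(S)=|S^*|-|S|$. Let $a(x)$ be the smallest member of $\mathcal T$ containing $x$. We write $\mathrm{COST}^\times(\mathcal T)$ for the total cost of the edges $\{x,y\}$ with $a(x)\ne a(y)$.

**Lemma 10.** *Every tree satisfies $d\sum_S\mathrm{len}(S)\,b(S)\le2\,\mathrm{COST}^\times(\mathcal T)$. Suppose moreover that a map $S\mapsto\widehat S$ on $\mathcal T$ preserves inclusion and disjointness, fixes $V$, and has $|\widehat S|\le2|S|$ for all $S$. Then its image $\widehat{\mathcal T}$ satisfies*

$$\mathrm{COST}(\widehat{\mathcal T})\le2\,\mathrm{COST}(\mathcal T)+2d\sum_S\mathrm{len}(S)\,|S\triangle\widehat S|.$$

*Proof.* Give the tree edge above $S$ length $\mathrm{len}(S)$. For nodes $S,S'$ we have

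$$|\mathrm{LCA}(S,S')|=\tfrac12\big(|S|+|S'|+\mathrm{dist}(S,S')\big).$$

The first claim follows, because $d\sum_S\mathrm{len}(S)b(S)=\sum_{\{x,y\}\in E}\mathrm{dist}(a(x),a(y))$. The identity also shows that $|\mathrm{LCA}|$ is 1-Lipschitz in each argument.

The nodes $S$ with $x\in\widehat S$ form a path from the root. Let $\hat a(x)$ be its last node. The tree edge above $S$ separates $a(x)$ from $\hat a(x)$ exactly when $x\in S\triangle\widehat S$. An edge $\{x,y\}$ has cost at most $2|\mathrm{LCA}(\hat a(x),\hat a(y))|$ in $\widehat{\mathcal T}$, which is at most

$$2|\mathrm{LCA}(a(x),a(y))|+2\,\mathrm{dist}(a(x),\hat a(x))+2\,\mathrm{dist}(a(y),\hat a(y)).$$

Summing over the edges proves the second claim. ∎

The next lemma uses the decomposition of the cost by scales from [CC17].

**Lemma 11.** *For $S$ in a tree $\mathcal T$, let $s(S)$ be the size of its largest proper subset in $\mathcal T$, or $1$ if there is none. Then*

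$$\mathrm{OPT}\ge\frac d4\sum_{S\in\mathcal T}\phi_{\rm in}(S)\,|S|\,(|S|-s(S)).$$

*Proof.* Let $E_u$ be the set of edges of cost above $u$ in an optimal tree, so that $\mathrm{OPT}=\int_0^\infty|E_u|\,du$. Deleting $E_u$ leaves components of size at most $\max(u,1)$. So if $s(S)<2u\le|S|$, at least $\phi_{\rm in}(S)d|S|/2$ edges of $E_u$ lie inside $S$. For a fixed $u$, the sets $S$ that satisfy this condition are disjoint. Integrating over $u$ gives the bound. ∎

### 5.4 Proofs of Theorem 2 and Theorem 4

*Proof of Theorem 2.* Learn the tree by Lemma 9. For each cluster $S=C_J$ let $\widehat S=\widehat C(J)$ in part 1, and $\widehat S=\widehat C'(J)$ in part 2. A query tests membership in the fewer than $2k$ distinct sets. The resource bounds follow from Theorem 3 and Lemma 9.

By Theorem 3, the sets are nested and disjoint as required. They satisfy $|S\triangle\widehat S|\le(D/A)\,b(S)\le D\varphi_{h-1}|S|$ for $S\in\mathcal P^h$, with $D=O(\varphi^{-2})$ or $D=O(\varphi^{-1})$ respectively. This error is $O(\gamma/\varphi)|S|$, so $0<|\widehat S|\le2|S|$. Hence we have a $D$-approximation.

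Now assume $\phi_{\rm in}(V)\ge\varphi_0$. The edges inside a base cluster $C$ cost at most $d|C|(|C|-1)$ in $\mathcal P$. By Lemma 11, all edges inside base clusters together cost at most $4\,\mathrm{OPT}/\varphi$.

Let $S$ be any other set of $\mathcal P$, and let $h$ be the last level at which it occurs. Every edge between two children of $S$ leaves a child other than the largest one. There are therefore at most $dA\varphi_h(|S|-s(S))$ such edges, each of cost $|S|$. Since $\phi_{\rm in}(S)\ge\varphi_h$, Lemma 11 gives $\mathrm{COST}^\times(\mathcal P)\le4A\cdot\mathrm{OPT}$. By Lemma 10,

$$\mathrm{COST}(\widehat{\mathcal P})\le2\,\mathrm{COST}(\mathcal P)+4D\,\mathrm{COST}^\times(\mathcal P)=O(1/\varphi+D)\cdot\mathrm{OPT}.\qquad∎$$

*Proof of Theorem 4.* Lemma 11, applied to $\{V,C_1,\dots,C_k\}$, gives $\mathrm{OPT}\ge\varphi dn^2/(8k)$. Apply Lemma 4 with $\tau=10^{-7}\varphi/k$, so that $\tau dn^2\le\mathrm{OPT}$. We first show that some $\ell_r$ admits a cheap tree built from its label classes.

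Let $\mathcal T$ be an optimal tree. For $S\in\mathcal T$, let $\widehat S^r$ be the union of the classes of $\ell_r$ that have more than half of their vertices in $S$. The map $S\mapsto\widehat S^r$ satisfies the hypotheses of Lemma 10. For every $z\in\mathbb R^k$,

$$|S\triangle\widehat S^r|=\sum_{\text{classes }X}\min(|X\cap S|,|X\setminus S|)\le2\sum_x\big(\mathbb 1_S(x)-z_{\ell_r(x)}\big)^2.$$

By item 2 of Lemma 4, the average of $|S\triangle\widehat S^r|$ over $r$ is $O(b(S)/\lambda+\tau|S|)$. Also $\sum_S\mathrm{len}(S)|S|\le n^2$. So by Lemma 10, for some $r$ the image of $\mathcal T$ has cost $O(\mathrm{OPT}/\varphi^2)$. Adding the classes themselves to this family does not increase its cost.

For each $r$, the algorithm estimates the class sizes within $\tau n/k$. It estimates the numbers of non-loop edges inside and between classes within $\tau dn/k^2$. This determines the cost of every tree on the classes within $O(\tau dn^2)$. It runs the $\alpha$-approximation on each weighted instance and keeps the labeling and tree with the smallest estimated cost. The true cost of this tree is $O(\alpha/\varphi^2)\cdot\mathrm{OPT}$. A query evaluates the chosen labeling. ∎

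## A Lower Bounds (Proof of Proposition 1)

Let $H=1$ for part 1 and $H=2$ for part 2, and let $\varphi_0=\gamma\varphi_1$. Take disjoint sets $X_1,X_2$ of size $m$ and $Q$ of size $\gamma m$, with $m$ large and with $m$ and $d$ suitably divisible. On each set place a constant degree expander. Repeat its edges so that degrees are at most $d/2$ and the inner conductance is at least an absolute constant $a$. We assume $\varphi\le a/4$.

Join each vertex of $Q$ to its own partner in $X_1$, and to its own partner in $X_2$, by $2\varphi_1d$ parallel edges each. Pad with loops to degree $d$.

We claim that $\phi_{\rm in}(X_i\cup Q)\ge\varphi_1$. Let $T$ be a subset of at most half the size of $X_i\cup Q$, so that $|X_i\setminus T|\ge|T|/3$.

- If $|T\cap X_i|\ge|T|/4$, at least $ad|T|/4\ge\varphi_1d|T|$ edges leave $T$ inside $X_i$.
- Otherwise at least $|T|/2$ vertices of $T\cap Q$ have their partner in $X_i\setminus T$. They contribute at least $\varphi_1d|T|$ edges.

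Both $\{X_1\cup Q,X_2\}$ and $\{X_1,X_2\cup Q\}$ have outer conductances at most $2\varphi_0$. So both are valid choices of $\mathcal P^1$. For $H=1$ they are $\frac13$-balanced. For $H=2$ we add $\mathcal P^2=\{X_1,X_2,Q\}$, whose outer conductances are at most $4\varphi_1$. The two hierarchies are then $\frac\gamma2$-balanced.

In a common $D$-approximation, the level 1 set that approximates $X_2$ in the first hierarchy approximates $X_1$ or $X_2\cup Q$ in the second. Each of these differs from $X_2$ in at least $\gamma m$ vertices. So $\gamma m\le3D\varphi_0m$, that is, $D\ge1/(3\varphi_1)$. Finally, $\varphi_1=\varphi$ for $H=1$ and $\varphi_1=\gamma\varphi$ for $H=2$. ∎

## B Access to the Spectral Embedding

*Proof of Lemma 2.* Let $u$ be a unit eigenvector of $M$ with eigenvalue $\theta\ge1-\epsilon$, and let $B=\{x:u(x)^2>2/(\eta n)\}$. This set contains at most half of each cluster. So any $g$ supported on $B$ has $\|Pg\|^2\le\|g\|^2/2$, and hence $\mathcal E(g)\ge\lambda\|g\|^2/2$. The principal submatrix of $M$ on $B$ therefore has norm at most $1-\lambda/4$.

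For a lazy walk $x_0=x,x_1,\dots$, the process $\theta^{-j}u(x_j)$ is a martingale. Stop it when the walk is first outside $B$, or at time $t_0=\lceil2\ln n/\lambda\rceil$. This gives

$$|u(x)|\le\theta^{-t_0}\Big(\sqrt{2/(\eta n)}+(1-\lambda/4)^{t_0}\Big)=O\big(n^{4\epsilon/\lambda}/\sqrt{\eta n}\big).$$

Summing the squares over $k$ eigenvectors bounds $\Pi(x,x)$ by $N^{O(1)}/n$. Finally, $M^t(x,y)\le\max_z\Pi(z,z)+\exp(-\lambda t/2)$, and the last term is at most $1/n$. ∎

*Proof of Lemma 3.* Let $f_x\in\mathbb R^k$ list the values at $x$ of the bottom $k$ eigenvectors of $L$. Let $t$ be the smallest even integer above $C\lambda^{-1}\ln(nN/\xi)$, for a large constant $C$. Let $\Lambda$ be the diagonal matrix of the top $k$ eigenvalues of $M^t$, and put $\sigma=(1-\epsilon)^t$ and $\zeta=c\xi\sigma^2/K$. Then

$$\sigma I\preceq\Lambda\preceq I,\qquad1/\zeta=(N/\xi)^{O(1)},\qquad|M^t(x,y)-f_x^\top\Lambda f_y|\le\exp(-\lambda t/2)\le\zeta/n.$$

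**Estimating entries of $M^t$.** Run $R$ pairwise independent walks of length $t/2$ from $x$, and an independent family of the same kind from $y$. Such a family is given by distinct nonempty subset sums of $O(\log R)$ random strings in $\mathbb Z_{2d}^{t/2}$.

The fraction of the $R^2$ pairs with equal endpoints can be computed by sorting, and its mean is $M^t(x,y)$. Only pairs that share a walk are correlated. So by Lemma 2 its variance is at most

$$\frac K{nR^2}+\frac{2K^2}{n^2R}.$$

Take $R=\lceil16K^2\sqrt n/\zeta^2\rceil$ and the median of $O(\log n)$ repetitions. We obtain estimates $\tilde m(x,y)$ within $2\zeta/n$ of $f_x^\top\Lambda f_y$, for all pairs simultaneously.

**From entries to coordinates.** Sample $s=(N/\xi)^{O(1)}$ vertices $y_1,\dots,y_s$. The matrix $Y$ with rows $\sqrt{n/s}\,f_{y_a}$ satisfies $\|Y^\top Y-I\|\le\zeta$. Hence $\|Y-W\|\le\zeta$ for some $W$ with orthonormal columns.

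Let $\mathcal G$ be the symmetrization of the matrix $\big(\frac ns\tilde m(y_a,y_{a'})\big)_{a,a'}$, and let $v_x=\big(\sqrt{n/s}\,\tilde m(x,y_a)\big)_a$. Then

$$\|\mathcal G-W\Lambda W^\top\|=O(\zeta),\qquad\|v_x-W\Lambda f_x\|=O\big(\zeta\sqrt{K/n}\big).$$

Let $\widetilde W$ hold the top $k$ eigenvectors of $\mathcal G$. By Davis–Kahan, $\|\widetilde W-WQ^\top\|=O(\zeta/\sigma)$ for some orthogonal $Q$. Therefore

$$\|\widetilde W^\top\mathcal G\widetilde W-Q\Lambda Q^\top\|=O(\zeta/\sigma),\qquad\|\widetilde W^\top v_x-Q\Lambda f_x\|=O\big(\zeta\sqrt{K/n}/\sigma\big).$$

Define $F_x=(\widetilde W^\top\mathcal G\widetilde W)^{-1}\widetilde W^\top v_x$. The inverse has norm at most $2/\sigma$, so

$$\|F_x-Qf_x\|=O\big(\zeta\sqrt{K/n}/\sigma^2\big)\le\xi/\sqrt n.$$

The matrix $U$ with rows $Qf_x$ has the required properties. ∎
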